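# Non-Clairvoyant Energy-Efficient Scheduling with Speed Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for speed scaling with deadlines, with or without predictions, normally learn the size of each job when it arrives. We show that speed predictions can replace this information. We work in the standard preemptive model with unbounded speeds and power $s^\alpha$, for fixed $\alpha>1$.

Our deterministic single-processor algorithm sees only arrivals, deadlines, completions and a positive prediction of the current optimal speed. It meets every deadline and is $(1+\varepsilon)$-consistent. For fixed $\varepsilon$, if the predictions are off by at most a known factor $\eta\ge2$, it is $O(\log^{\alpha-1}\eta)$-competitive, which is optimal. If no bound on the error is known, a nondecreasing ratio $O(f(\eta))$ is achievable if and only if $\int_0^\infty f(2^u)^{-1/(\alpha-1)}du<\infty$.

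The guarantee is local: an error at time $t$ is charged only against the optimal power at time $t$. When sizes are known up to a given constant factor, the charge stays bounded however large the error is.

## 1 Introduction

A slower processor spends less energy per unit of work, so a scheduler with deadlines wants to run as slowly as it safely can. In the model of Yao, Demers and Shenker [12], speed $s$ draws power $s^\alpha$ and jobs arrive online. Constant competitive ratios are known [8, 12], but no ratio below $e^{\alpha-1}/\alpha$ is possible [7].

Predictions of future jobs bring the ratio close to 1 when they are accurate [1, 4, 5]. Balkanski, Li, Stein and Zhu [3] showed that it suffices to predict the optimal *speed*, even if the prediction for time $t$ arrives only at time $t$.

All of these algorithms are told the size of each job on arrival. A real scheduler usually learns the size only when the job finishes. Speed predictions suggest that sizes might be unnecessary, since earliest-deadline-first (EDF) at the optimal speed never consults them. The difficulty lies in handling errors. If the prediction is slightly too low, a scheduler without sizes gets no warning before it misses a deadline. If it is too high, the scheduler cannot see that it is wasting energy.

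We determine what speed predictions achieve in this *non-clairvoyant* setting. Our guarantees have three features.

**Unknown sizes.** Every deadline is met for every positive prediction. Accurate predictions give energy within $1+\varepsilon$ of the offline optimum that knows all sizes.

**Logarithmic dependence on the error.** Simply multiplying the prediction by a safety factor $\eta$ costs a power of $\eta$. We pay only $\log^{\alpha-1}\eta$, times a power of $\log\log\eta$ if $\eta$ is unknown.

**Local guarantees.** A predictor that runs for a long time will sometimes be badly wrong. In our bounds, such a period costs an amount proportional to the optimal energy of that period alone.

Let $s^*$ be the optimal speed function, OPT its energy, and $\eta(t)\ge1$ the factor by which the prediction is off at time $t$. Our contributions are as follows.

1. **A near-optimal non-clairvoyant algorithm** (Theorem 4.5). Let $f\ge1$ be nondecreasing with $\int_0^\infty f(2^u)^{-1/(\alpha-1)}du\le1$. On one processor, we achieve energy at most
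$$(1+\varepsilon)\,\mathrm{OPT}+\mathrm{poly}(1/\varepsilon)\int_{\eta(t)>1+c\varepsilon}f(\eta(t))\,s^*(t)^\alpha\,dt,$$
where $c>0$ and the polynomial depend only on $\alpha$. With job speed predictions, a similar bound holds on any number of identical processors with migration, with a constant factor in place of $1+\varepsilon$ (Theorem 3.3).

2. **A matching lower bound** (Theorem 6.1). Convergence of the integral is necessary, even for randomized algorithms.

3. **Local robustness** (Theorem 5.2). If sizes are known up to a given factor $\mu$, then $f(\eta(t))$ can be replaced by $\log^{\alpha-1}(2\mu)$ in the single-processor bound.

In comparison, the algorithm of [3] for dynamic machine speed predictions needs exact sizes. It also stops trusting the predictor for good once it detects an error. That paper asks for a smooth algorithm in this model. The case $\mu=1$ of Theorem 5.2 gives one in the error-based sense of [5]. We make no claim about the projection-based smoothness defined in [3], and our polynomial in $1/\varepsilon$ is larger than their $O(\varepsilon^{-\alpha})$.

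**Additional discussion of related work.** Accelerating a job of unknown size is an established idea: Lorch and Smith [11] optimize such a schedule for one task with a known size distribution. Chan et al. [10] study non-clairvoyant speed scaling for flow time plus energy, without deadlines. Bampis et al. [6] allow paid queries that reveal sizes. Azar et al. [2] study flow time with size estimates of unknown accuracy, where the ratio must be at least linear in the error. We know of no earlier worst-case guarantee for speed scaling with deadlines from speed predictions alone.

We borrow the idea of reserving part of each job's window from [1, 5]. Our subroutine resembles a multilevel feedback queue, and the condition on $f$ is analogous to Kraft's inequality in unbounded search [9]. Lemma C.1 uses the classical covering argument behind the Hardy–Littlewood maximal inequality.

## 2 Preliminaries

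An instance is a finite set of jobs. Job $j$ has size $w_j>0$ and window $I_j=[r_j,d_j)$ of length $D_j$. Time is continuous, speeds are unbounded, and preemption and speed changes are free. A processor may share its speed among jobs. A speed function $s$ costs $\int s^\alpha$. There is one processor, except in Section 3.

A **non-clairvoyant** algorithm learns $d_j$ at time $r_j$ and is notified when $j$ completes. It must finish every job within its window. EDF breaks ties by a fixed order.

We use three standard facts about one processor. See [12] and [3, Appendix E] for the first two, and Appendix A for the third.

- **(F1)** The optimal speed $s^*$ is piecewise constant. An optimal schedule runs job $j$ only at times when $s^*$ equals its *level* $\ell_j=\min_{I_j}s^*>0$.
- **(F2)** A speed function $s$ is feasible if, for every interval $B$, the jobs with $I_j\subseteq B$ have total size at most $\int_Bs$.
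- **(F3)** Reducing sizes or deleting jobs does not increase the optimal speed at any time.

A *level schedule* is a feasible schedule in which each processor runs one job at a time and each job $j$ runs at a constant speed $\lambda_j$, for total time $p_j$. By convexity, some optimal schedule has this form. Its running times are $p_j^*=w_j/\ell_j$, and $\mathrm{OPT}=\sum_jp_j^*\ell_j^\alpha$.

Logarithms are base 2. The symbols $\lesssim$, $O$ and $\Omega$ hide constants that depend only on $\alpha$. Time integrals range over $\bigcup_jI_j$.

**Example.** Take one job with window $[0,1)$ and unknown size in $[1,\eta]$, where $\eta\ge2$. A constant speed must be at least $\eta$, which gives ratio $\eta^{\alpha-1}$. Cutting the window into about $\log\eta$ pieces and doubling the speed in each gives ratio $O(\log^{\alpha-1}\eta)$.

**The predictions.** We use two models from [3].

- A *dynamic machine speed* prediction is a measurable function $\hat s>0$ whose value $\hat s(t)$ is revealed at time $t$. Its error is $\eta(t)=\max\{\hat s(t)/s^*(t),\,s^*(t)/\hat s(t)\}$.
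- A *dynamic job speed* prediction is a number $\hat\ell_j>0$ revealed at time $r_j$. Its error is $\eta_j=\max\{\hat\ell_j/\ell_j,\,\ell_j/\hat\ell_j\}$.

In both models, $\eta$ is the supremum of the errors. Consistency is the competitive ratio when $\eta=1$, and robustness is the ratio over all predictions.

**Definition 2.1.** A nondecreasing function $f:[1,\infty)\to[1,\infty]$ is *admissible* if $\int_0^\infty f(2^u)^{-1/(\alpha-1)}du\le1$.

Given a bound $\eta_0\ge2$ on the error, one can take $f=\log^{\alpha-1}\eta_0$ on $[1,\eta_0]$ and $f=\infty$ beyond. Without a bound, one can take $f(\eta)=\big(\log(4\eta)\,(\log\log(4\eta))^2\big)^{\alpha-1}$.

Table 1: Guarantees for admissible $f$. All rows but the second concern one processor.

| Prediction | Sizes | Result | Consistency | Ratio at error $\eta$ |
|---|---|---|---|---|
| Machine speed | known | [3] | $1+\varepsilon$ | $O(\varepsilon^{-\alpha})$ |
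| Job speed | unknown | Theorem 3.3 | $O(1)$ | $O(f(\eta))$ |
| Machine speed | unknown | Theorem 4.5 | $1+\varepsilon$ | $\mathrm{poly}(1/\varepsilon)f(\eta)$ |
| Machine speed | within factor $\mu$ | Theorem 5.2 | $1+\varepsilon$ | $\mathrm{poly}(1/\varepsilon)\log^{\alpha-1}(2\mu)$ |

The algorithms use a regularized version of $f$. All missing proofs are in the appendices.

**Lemma 2.2.** *For every admissible $f$ there is a nondecreasing $\phi:[0,\infty)\to[1,\infty)$ such that, for all $u,v\ge0$,*
$$\phi(u)^{\alpha-1}\le f(2^u),\qquad \phi(u)\le(1+u)^2,\qquad \phi(u+v)\le2\phi(u)+2v^2,$$
*and $\sum_{n\in\mathbb Z}1/\phi(|n|)\le7$.*

We fix $f$ and $\phi$, and write $\Phi(a,b)=\phi(|\log(a/b)|)$.

## 3 Dynamic Job Speed Predictions

This section builds the subroutine CASCADE. It works on $m\ge1$ identical processors. Jobs may migrate, but each uses at most one processor at a time.

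**The algorithm.** CASCADE has a parameter $\theta\in(0,1]$. Each job $j$ has a *stage*, which is a subinterval of $I_j$ of length $\theta D_j$. When the stage begins, the algorithm receives an *anchor* $a_j>0$, which is a guess of the job's speed, and a *cap* $c_j\in(0,\infty]$.

There is one queue for each speed $2^h$, $h\in\mathbb Z$. A job passes through the queues in increasing order, and stays longest in those near its anchor. Put $k_j=\lfloor\log a_j\rfloor$, and let $H_j$ be the power of two in $(\theta D_j/32,\theta D_j/16]$. The *rank* of $j$ in queue $h$ is
$$\rho_{j,h}=\lceil\log_4\phi(|h-k_j|)\rceil .$$

**Lemma 3.1.** *The stage of $j$ contains disjoint phases $P_{j,h}$, $h\in\mathbb Z$, in increasing order of $h$, with the following form. Writing $\rho=\rho_{j,h}$ and $\tau=4^{-\rho}H_j$,*
$$P_{j,h}=[i\tau,(i+1)\tau)\quad\text{for an integer } i \text{ such that } i-h \text{ is an odd multiple of }2^{\rho}.\tag{1}$$

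Condition (1) keeps equally long phases of different ranks apart within a queue. This is what prevents the analysis from losing a factor for each rank.

> **Algorithm 1: CASCADE**
>
> 1. When the stage of $j$ begins, fix its phases by Lemma 3.1. Job $j$ *visits* queue $h$ if $2^h\le c_j$.
> 2. Queue $h$ has $m$ virtual processors of speed $2^h$. At time $t$, it considers its unfinished visitors with $t\in P_{j,h}$. It runs the $m$ with the shortest phases, or all of them if there are fewer.
> 3. Physical processor $i$ executes the $i$-th virtual processor of every queue, at the sum of the speeds of those that are busy.

A job has infinitely many phases. The schedule is still well defined, because between consecutive releases and completions it is an explicit function of time.

**Analysis of Algorithm 1.** Let $z_j$ be the unknown work that $j$ has left when its stage begins. We ignore jobs with $z_j=0$.

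**Lemma 3.2.** *Every job with $c_j=\infty$ finishes within its stage. Let $A$ be any set of jobs, and let $\lambda_j$ be the speeds of any level schedule for the works $(z_j)_{j\in A}$ in the full windows $I_j$. Then*
$$\mathrm{cost}(\mathrm{CASCADE})\lesssim\sum_{j\in A}z_jb_j^{\alpha-1}+\sum_{j\notin A}z_jc_j^{\alpha-1},\qquad\text{where } b_j=\frac{\lambda_j}{\theta}\,\Phi\Big(\frac{\lambda_j}{\theta},a_j\Big).$$

Applying the lemma to all jobs and an optimal schedule gives the first result.

**Theorem 3.3.** *For every admissible $f$ and every $m$, CASCADE with $\theta=1$, $a_j=\hat\ell_j$ and $c_j=\infty$ is non-clairvoyant and meets all deadlines. Its cost is $O\big(\sum_jf(\eta_j)\,w_j\ell_j^{\alpha-1}\big)$, where the $\ell_j$ are the job speeds of an optimal $m$-processor schedule.*

## 4 Dynamic Machine Speed Predictions

CASCADE loses a constant factor even with perfect anchors. To reach $1+\varepsilon$, we do most of the work at roughly the predicted speed, and use CASCADE before and after as a safeguard.

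**The algorithm.** Given $\kappa\in(0,1/10]$, set
$$\delta=\kappa^{6\alpha},\qquad\beta=\delta^{\alpha^2}/2,\qquad\gamma=(\beta\kappa^\alpha)^{1/(\alpha-1)}.$$
A *median* of $\hat s$ on an interval is a value $a$ such that $\hat s\le a$ and $\hat s\ge a$ each hold on at least half of the interval.

> **Algorithm 2**
>
> Each job $j$ passes through four stages, until it finishes. PROBE, FOLLOW and FINISH are separate virtual machines, and the processor runs at the sum of their speeds.
>
> 1. **LISTEN**, for the first $\beta D_j$ time units. Do not run $j$. Let $a_j$ be a median of $\hat s$ on this stage.
> 2. **PROBE**, for the next $\beta D_j$ time units. Use CASCADE with $\theta=\beta$, anchor $a_j$ and cap $\gamma a_j$.
> 3. **FOLLOW**, on $[r_j+2\beta D_j,\,d_j-\delta D_j)$. An unfinished job $j$ in this stage is *eligible* at time $t$ if
> $$\big|\{t'\in[r_j,t]:\hat s(t')<e^{-3\kappa}\hat s(t)\}\big|<\beta D_j/2 .$$
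> Run the first eligible job in EDF order at speed $e^{6\alpha\kappa}\hat s(t)$. If there is none, use speed 0.
> 4. **FINISH**, for the last $\delta D_j$ time units. Let $a'_j$ be a median of $\hat s$ on $[r_j,d_j-\delta D_j)$. Use CASCADE with $\theta=\delta$, anchor $a_j'$ and cap $\infty$.

PROBE guards against predictions that are too high, and FINISH against those that are too low. The eligibility rule keeps errors local. It prevents work delayed in a slow period from displacing more expensive work in a later fast period.

**Analysis of Algorithm 2.** Call time $t$ *bad* if $\eta(t)>e^\kappa$, and *good* otherwise. Define
$$\mathrm{Err}=\int_{t\text{ bad}}\phi(\log\eta(t))^{\alpha-1}s^*(t)^\alpha\,dt .$$
We write "poly" for any factor bounded by $C\kappa^{-C}$, where $C$ depends only on $\alpha$. A *survivor* is a job that is unfinished after its PROBE stage.

**Lemma 4.1.** *We have $\mathrm{cost}(\mathrm{PROBE})\lesssim\kappa^\alpha\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$. Moreover, for some $1\le K\le\mathrm{poly}$,*
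$$\sum_{j\text{ survivor}}p_j^*a_j^\alpha\le K(\mathrm{OPT}+\mathrm{Err}).\tag{2}$$

**Lemma 4.2.** $\mathrm{cost}(\mathrm{FOLLOW})\le(1+O(\kappa))\,\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$.

The central step shows that little work reaches FINISH. Let $z_j$ be the work that $j$ has left at time $d_j-\delta D_j$. Let $\mathrm{OPT}(z)$ be the optimal cost of these works in the full windows.

**Lemma 4.3.** $\mathrm{OPT}(z)\lesssim(\delta/\kappa^2)^\alpha\,\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$.

**Lemma 4.4.** $\mathrm{cost}(\mathrm{FINISH})\lesssim\kappa^\alpha\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$.

Together these give the main result.

**Theorem 4.5.** *There are $c,C>0$, depending only on $\alpha$, such that the following holds for every admissible $f$ and $\varepsilon\in(0,1)$. On one processor, Algorithm 2 with $\kappa=c\varepsilon$ is deterministic and non-clairvoyant. For every instance and every positive prediction $\hat s$, it meets all deadlines and has cost at most*
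$$(1+\varepsilon)\,\mathrm{OPT}+C\varepsilon^{-C}\int_{\eta(t)>1+c\varepsilon}f(\eta(t))\,s^*(t)^\alpha\,dt .$$

By (F1), $s^*(t)=\max\{\ell_j:t\in I_j\}$. Job speed predictions therefore give a machine speed prediction $\max\{\hat\ell_j:t\in I_j\}$ whose error is at most $\max_j\eta_j$. So on one processor, they too give consistency $1+\varepsilon$ and ratio $\mathrm{poly}(1/\varepsilon)f(\eta)$.

## 5 Robustness from Size Estimates

Suppose each job arrives with an estimate $\tilde w_j$ satisfying $\tilde w_j\le w_j\le\mu\tilde w_j$, where $\mu\ge1$ is known. The case $\mu=1$ is the model of [3].

Consider the optimal offline schedule for the jobs released by time $t$, with their estimated sizes. Let $\underline s(t)$ be its speed at time $t$. This is computable online, and $\underline s\le s^*$ by (F3). It is rarely much smaller than $s^*$.

**Lemma 5.1.** *For every $\Lambda\ge1$, $\int_{s^*\ge\Lambda\underline s}(s^*)^\alpha\lesssim(\mu/\Lambda)\,\mathrm{OPT}$.*

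We clip $\hat s(t)$ to $[\underline s(t),\Lambda\underline s(t)]$ and run Algorithm 2. Clipping can introduce large errors, but only rarely, and Theorem 4.5 charges them only polylogarithmically.

**Theorem 5.2.** *There are $c,C>0$, depending only on $\alpha$, such that the following holds for every $\varepsilon\in(0,1)$. On one processor, given size estimates within a known factor $\mu$, a deterministic algorithm meets all deadlines and has cost at most*
$$(1+\varepsilon)\,\mathrm{OPT}+C\varepsilon^{-C}\log^{\alpha-1}(2\mu)\int_{\eta(t)>1+c\varepsilon}s^*(t)^\alpha\,dt .$$

For constant $\mu$, the bound is at most
$$(1+\varepsilon)\,\mathrm{OPT}+\mathrm{poly}(1/\varepsilon)\int\min\{|\hat s-s^*|,\,s^*\}^\alpha .$$
This one inequality gives consistency, robustness and error-based smoothness.

## 6 Optimality of the Error Dependence

Let $J_n$ be the instance with one job of size $2^n$ and window $[0,1)$. All predictions and size estimates equal 1.

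**Theorem 6.1.** *Suppose a possibly randomized non-clairvoyant algorithm meets the deadline almost surely on $J_0,\dots,J_N$. Let $\Gamma_n$ be its expected cost on $J_n$ divided by the optimum. Then*
$$\sum_{n=1}^N\Gamma_n^{-1/(\alpha-1)}\le2^{\alpha/(\alpha-1)}\big(1-\Gamma_0^{-1/(\alpha-1)}\big).$$

**Corollary 6.2.** *Consider machine speed predictions on one processor, or job speed predictions on any number of processors. The following hold for both deterministic and randomized non-clairvoyant algorithms.*

1. *For nondecreasing $f:[1,\infty)\to[1,\infty)$, some algorithm has ratio at most a constant times $f(\eta)$ for all $\eta$ if and only if $\int_0^\infty f(2^u)^{-1/(\alpha-1)}du<\infty$.*
2. *Given a bound $\eta\ge2$ on the error, the optimal ratio is $\Theta(\log^{\alpha-1}\eta)$.*

In particular, bounded robustness is impossible without size information. Taking $N=\lfloor\log\mu\rfloor$ shows that the dependence on $\mu$ in Theorem 5.2 is optimal too. Theorem 6.1 also shows that consistency $1+\varepsilon$ forces ratio $\Omega((\varepsilon^{-1}\log\eta)^{\alpha-1})$ on errors up to $\eta\ge2$. A polynomial factor in $1/\varepsilon$ is therefore necessary. We do not determine its best exponent.

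## A Missing Proofs from Section 2

**Proof of (F3).** Let $s$ and $s'$ be optimal for the smaller and the larger instance. Suppose that $U=\{t:s(t)>v\ge s'(t)\}$ has positive measure for some $v$. Let $j$ be a job that $s$ runs during $U$. By (F1), $s>v$ throughout $I_j$. Also, the level of $j$ under $s'$ is at most $v$. So $s'$ runs $j$ only inside $U$. This gives $\int_Us\le\int_Us'$, a contradiction. ∎

**Proof of Lemma 2.2.** Let $g(u)=f(2^u)^{-1/(\alpha-1)}$, which is nonincreasing with values in $[0,1]$. Define
$$\frac1{\phi(u)}=\frac{1+\int_0^u2(1+y)g(y)\,dy}{(1+u)^2}.$$
This is a weighted average of 1 and the values of $g$ on $[0,u]$. It is therefore nonincreasing and lies in $[g(u),1]$.

By Fubini's theorem, $\int_0^\infty1/\phi=1+2\int_0^\infty g\le3$. Hence $\sum_{n\in\mathbb Z}1/\phi(|n|)\le7$.

Finally, $\phi(u)/(1+u)^2$ is nonincreasing and at most 1. So
$$\phi(u+v)\le\phi(u)\Big(1+\frac v{1+u}\Big)^2\le2\phi(u)+2v^2.\qquad∎$$

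## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.1

Split $\mathbb Z$ into maximal runs of consecutive $h$ with the same rank. Since $\phi$ is nondecreasing and unbounded, each run is finite and each rank has at most two runs.

Give a run with $N$ members and rank $\rho$ a slot of length $(N+2^{\rho+1})\tau$, where $\tau=4^{-\rho}H_j$. The slots have total length at most
$$H_j\Big(\sum_h4^{-\rho_{j,h}}+2\sum_{\rho\ge0}2^{1-\rho}\Big)\le15H_j\le\theta D_j,$$
so they fit into the stage in order.

The starting points that (1) allows for the first phase of a run are $2^{\rho+1}\tau$ apart. Use the first one in the slot, and place the $N$ phases consecutively. Both $i$ and $h$ increase by one from each phase to the next, so (1) holds for all of them. ∎

### B.2 Proof of Lemma 3.2

Suppose a job $j$ with $c_j=\infty$ does not finish. Then every queue $h$ performs at least $2^h|P_{j,h}|$ work. This tends to infinity with $h$, since $\phi(u)\le(1+u)^2$. But the total work is finite, a contradiction.

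For the cost bound, fix $h$. Call a visitor $j$ of queue $h$ *light* if $j\in A$ and $\lambda_j\le2^{-10}\,\theta\,4^{-\rho_{j,h}}2^h$. Call all other visitors *heavy*. The *mass* of a set of jobs is the sum of their $z_j$. A job with rank $\rho$ and phase length $\tau$ satisfies
$$D_j\le32\cdot4^\rho\tau/\theta.\tag{3}$$

**Step 1: in a dyadic interval $B$, the light jobs with $P_{j,h}\subseteq B$ have mass at most $m2^h|B|/3$.** Let $\tau_\rho$ be the length of the longest phase among such jobs of rank $\rho$, or 0 if there are none. By (3), their windows lie in an interval of length $|B|+64\cdot4^\rho\tau_\rho/\theta$. The level schedule completes them there, at speeds at most $2^{-10}\theta4^{-\rho}2^h$. Their mass is thus at most
$$2^{-10}\,m\,2^h\big(4^{-\rho}|B|+64\tau_\rho\big).$$

For $q\ge0$, the dyadic subintervals of $B$ of length $2^{-q}|B|$ give $2^q$ consecutive values of $i-h$. Only one of these is divisible by $2^q$. So by (1), at most $q+1$ ranks have a phase of this length inside $B$. Therefore
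$$\sum_\rho\tau_\rho\le\sum_{q\ge0}(q+1)2^{-q}|B|=4|B|.$$
Summing over ranks bounds the mass by $2^{-10}(4/3+256)\,m2^h|B|\le m2^h|B|/3$.

**Step 2: the visitors unfinished after their phase have at most twice the mass of the heavy jobs.** Let $j$ be light and unfinished after its phase $B=P_{j,h}$. By (3), $z_j\le\lambda_jD_j\le2^h|B|/32$. So $j$ ran for at most $|B|/32$ time during $B$.

At all other times in $B$, the queue ran $m$ jobs whose phases are no longer than $B$. Those phases are dyadic and meet $B$, so they lie inside $B$. The visitors with phases inside $B$ thus have mass at least $\frac{31}{32}m2^h|B|$. By Step 1, the heavy ones among them outweigh the light ones.

The maximal intervals $B$ arising in this way are disjoint. Summing over them bounds the mass of all unfinished light jobs by the mass of the heavy jobs. Adding the unfinished heavy jobs proves the claim.

**Step 3: energy.** Queue $h+1$ runs only jobs left unfinished by queue $h$. So the work $W_{h+1}$ that it performs is at most twice the heavy mass at $h$. The speed of a physical processor is a sum of distinct powers of two, and is at most twice the largest of them. Hence
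$$\mathrm{cost}\le2^\alpha\sum_h2^{h(\alpha-1)}W_h\lesssim\sum_jz_j\sum_{h:\ j\text{ heavy at }h}2^{h(\alpha-1)}.$$
Each inner sum is at most a constant times its largest term.

If $j\notin A$, then $2^h\le c_j$ in every term. If $j\in A$ is heavy at $h$, put $X=2^h\theta/\lambda_j$. Then $|h-k_j|\le|\log(\lambda_j/(\theta a_j))|+|\log X|+1$, so Lemma 2.2 gives
$$X<2^{12}\phi(|h-k_j|)\le2^{13}\big(\Phi(\lambda_j/\theta,a_j)+(1+|\log X|)^2\big).$$
Once $X$ exceeds an absolute constant, $2^{13}(1+\log X)^2\le X/2$. Since $\Phi\ge1$, we get $X\lesssim\Phi(\lambda_j/\theta,a_j)$ in every case. That is, $2^h\lesssim b_j$. ∎

## C Missing Proofs from Section 4

We may assume $\mathrm{Err}<\infty$ for the cost bounds.

### C.1 Charging and anchors

Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Indeed, any minimal subfamily with that union works. We call it a *sparse cover*.

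**Lemma C.1.** *Let $p_j$ be the running times in a single-processor level schedule for a set $A$ of jobs, with arbitrary works. Let $G\ge0$ be measurable. Suppose that for each $j\in A$ we have $G\ge x_j\ge0$ on a subset of $I_j$ of measure at least $\zeta D_j$. Then $\sum_{j\in A}p_jx_j\le(2/\zeta)\int G$.*

*Proof.* For $y>0$, let $U$ be the union of the windows of jobs with $x_j>y$. Summing the hypothesis over a sparse cover of $U$ gives $\sum_{j:x_j>y}p_j\le|U|\le(2/\zeta)|\{G>y\}|$. Integrate over $y$. ∎

Call job $j$ *dirty* if the bad times in $I_j$ have measure at least $\beta D_j/4$, and *clean* otherwise. Since $s^*\ge\ell_j$ on $I_j$, Lemma C.1 gives
$$\sum_{j\text{ dirty}}p_j^*\ell_j^\alpha\le8\,\mathrm{Err}/\beta.\tag{4}$$

Each anchor is a median of $\hat s$ on an initial part $L_j$ of $I_j$ of length $\zeta D_j$. Here $\zeta=\beta$ for PROBE and $\zeta=1-\delta$ for FINISH. Call an anchor $a$ of job $j$ *sound* if $a\ge\ell_j/2$ and $s^*\ge a/2$ on at least a quarter of $L_j$.

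**Lemma C.2.** *The following hold for the anchors $a_j$ of PROBE, and likewise for the anchors $a'_j$ of FINISH.*

*(a) Clean jobs have sound anchors.*

*(b) In any level schedule, with arbitrary works, the jobs with sound anchors satisfy $\sum p_ja_j^\alpha\lesssim\mathrm{OPT}/\zeta$.*

*(c) If $\lambda_j\le\ell_j$ and $b_j$ is as in Lemma 3.2, the jobs with unsound anchors satisfy $\sum w_jb_j^{\alpha-1}\le\mathrm{poly}\cdot\mathrm{Err}$.*

*Proof.* Part (b) is Lemma C.1 with $G=(2s^*)^\alpha$.

Let $a_j$ be unsound. There are two cases.

- If $a_j<\ell_j/2$, then $\hat s\le a_j<\ell_j/2\le s^*/2$ on half of $L_j$.
- Otherwise $s^*<a_j/2$ on more than three quarters of $L_j$. Then $\hat s\ge a_j>2s^*\ge2\ell_j$ on a quarter of $L_j$.

In both cases, on a quarter of $L_j$ the time $t$ is bad and $a_j$ lies between $\ell_j$ and $\hat s(t)$. This proves (a).

At these times, Lemma 2.2 gives
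$$\Phi(\ell_j,a_j)\le2\phi(\log\eta(t))+2\log^2\frac{s^*(t)}{\ell_j}\lesssim\phi(\log\eta(t))\,\frac{s^*(t)}{\ell_j}.$$
So $\ell_j^\alpha\Phi(\ell_j,a_j)^{\alpha-1}$ is at most a constant times the integrand of Err there. By Lemma C.1,
$$\sum_{j\text{ unsound}}w_j\big(\ell_j\Phi(\ell_j,a_j)\big)^{\alpha-1}\lesssim\mathrm{Err}/\zeta .$$
Now put $X=\lambda_j/(\theta\ell_j)\le1/\theta$. By Lemma 2.2 again,
$$b_j\le2X(1+\log^2X)\,\ell_j\Phi(\ell_j,a_j)\lesssim\theta^{-2}\ell_j\Phi(\ell_j,a_j).$$
Since $\theta\in\{\beta,\delta\}$, this proves (c). ∎

### C.2 Proof of Lemma 4.1

Apply Lemma 3.2 with $A$ the jobs whose anchor is unsound, and $\lambda_j=\ell_j$. By Lemma C.2(c), these jobs contribute $\mathrm{poly}\cdot\mathrm{Err}$. The other jobs have $\ell_j\le2a_j$. By Lemma C.2(b), they contribute
$$\sum w_j(\gamma a_j)^{\alpha-1}\le2\gamma^{\alpha-1}\sum p_j^*a_j^\alpha\lesssim\gamma^{\alpha-1}\mathrm{OPT}/\beta=\kappa^\alpha\mathrm{OPT}.$$

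For (2), let $j$ be a survivor and $h$ the last queue it visits. Then $2^h>\gamma a_j/2$ and $|h-k_j|\le1+\log(1/\gamma)$. Hence
$$|P_{j,h}|\ge\frac{\beta D_j}{128\,(2+\log(1/\gamma))^2}.$$
Queue $h$ is busy throughout this phase, so PROBE has speed at least $\gamma a_j/2$ there. Apply Lemma C.1 with $G$ the power of PROBE and $x_j=(\gamma a_j/2)^\alpha$. It bounds the left side of (2) by $\mathrm{poly}\cdot\mathrm{cost}(\mathrm{PROBE})$. ∎

From now on, let $Q=K\delta^{-\alpha}$. Note that $Q\le\mathrm{poly}$.

### C.3 Proof of Lemma 4.2

We have $\hat s\le a_j$ on half of the LISTEN stage of $j$. Therefore
$$j\text{ is eligible at }t\quad\Longrightarrow\quad\hat s(t)\le e^{3\kappa}a_j.\tag{5}$$
Let $x(t)$ be the speed of FOLLOW. We split time into three parts.

- At good times, $x\le e^{7\alpha\kappa}s^*$. These cost at most $(1+O(\kappa))\mathrm{OPT}$.
- Bad times with $x\le Qs^*$ cost at most $Q^\alpha\mathrm{Err}$.
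- At any other time, the running job $j$ is a survivor, and $Q\ell_j<x(t)\lesssim a_j$ by (5). Its energy per unit of work is $x(t)^{\alpha-1}\lesssim a_j^\alpha/(Q\ell_j)$. By (2), these times cost $O(\delta^\alpha)(\mathrm{OPT}+\mathrm{Err})$. ∎

### C.4 Proof of Lemma 4.3

Round $s^*(t)$ and $\ell_j$ up to integer powers of $e^\kappa$, and call the results $\bar s(t)$ and $v_j$. Let $E_j=\{t\in I_j:\bar s(t)=v_j\}$. By (F1), $\bar s\ge v_j$ on $I_j$, and the optimal schedule runs $j$ inside $E_j$ at speed at most $v_j$.

Call $j$ *$\zeta$-thin* if $|E_j|\le\zeta D_j$. Call it *regular* if it is clean and not $(2\beta/\kappa)$-thin. Write $Z=(\delta/\kappa^2)^\alpha\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$ for the target bound.

**Step 1: the $\zeta$-thin jobs have optimal cost at most $(4\zeta/\kappa)^\alpha\mathrm{OPT}$.** Fix an interval $B$ and a power $v$ of $e^\kappa$. Let $U$ be the union of the windows of the $\zeta$-thin jobs with $v_j=v$ and $I_j\subseteq B$. Using a sparse cover of $U$, their total size is at most
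$$v\,|U\cap\{\bar s=v\}|\le2\zeta v|U|\le2\zeta v\,|B\cap\{\bar s\ge v\}|.$$
The values $v\le\bar s(t)$ sum to $\bar s(t)/(1-e^{-\kappa})\le2s^*(t)/\kappa$. So the $\zeta$-thin jobs with windows in $B$ have total size at most $(4\zeta/\kappa)\int_Bs^*$. Now apply (F2).

**Step 2: the irregular survivors satisfy $\sum w_ja_j^{\alpha-1}\lesssim Z$.** For dirty survivors, use
$$w_ja_j^{\alpha-1}=p_j^*\ell_ja_j^{\alpha-1}\le p_j^*\big(Q^{\alpha-1}\ell_j^\alpha+a_j^\alpha/Q\big).$$
By (4) and (2), these terms sum to at most $\delta^\alpha\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}$.

The other irregular jobs are clean and $(2\beta/\kappa)$-thin. Take an optimal level schedule for them alone, so that $w_j=p_j\lambda_j$. Hölder's inequality, Step 1 and Lemma C.2(a, b) give
$$\sum w_ja_j^{\alpha-1}\le\Big(\sum p_j\lambda_j^\alpha\Big)^{1/\alpha}\Big(\sum p_ja_j^\alpha\Big)^{1-1/\alpha}\lesssim\frac{\beta^{1/\alpha}}{\kappa^2}\mathrm{OPT}\le\frac{\delta^\alpha}{\kappa^2}\mathrm{OPT}\le Z.$$

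**Step 3: a reference schedule.** This schedule is used only in the analysis. It contains the regular jobs with their full sizes, and job $j$ becomes available at $r'_j=r_j+2\beta D_j$. At a time when $\bar s=v$, it runs the first available unfinished job with $v_j=v$ in EDF order, at speed $e^{3\kappa}v$. We claim that its completion times satisfy
$$C_j\le d_j-\kappa|E_j|.\tag{6}$$

Fix $j$ and $v=v_j$, and consider only regular jobs $i$ with $v_i=v$. Let $\nu$ be Lebesgue measure restricted to $\{\bar s=v\}$. Regularity gives $\nu([r_i,r'_i))\le2\beta D_i<\kappa|E_i|$. Choose $t_1\in I_j$ with $\nu([t_1,d_j))=\kappa|E_j|$. Then $r'_j<t_1\le d_j-\kappa|E_j|$.

Suppose $j$ is unfinished at $t_1$. Let $t_0\le r'_j$ be smallest such that, throughout $[t_0,t_1)$, some available unfinished job equals or precedes $j$ in EDF order. Let $S$ consist of $j$ and the jobs run during $[t_0,t_1)$. Every $i\in S$ has $r'_i\ge t_0$ and $d_i\le d_j$.

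Put $N=\nu([t_0,d_j))$. Every $i\in S$ satisfies $(1-\kappa)|E_i|\le N$. So the part of $I_i$ before $t_0$ has $\nu$-measure at most $\kappa N/(1-\kappa)$. These parts are nested, so the union of the windows of $S$ has $\nu$-measure at most $N/(1-\kappa)$. The total size of $S$ is therefore at most $vN/(1-\kappa)$.

During $[t_0,t_1)$, however, the reference schedule gives $S$ the work
$$e^{3\kappa}v\,(N-\kappa|E_j|)\ge e^{3\kappa}(1-2\kappa)\frac{vN}{1-\kappa}\ge\frac{vN}{1-\kappa}.$$
So $j$ is finished at $t_1$. This contradiction proves (6).

Let $T_j$ be the set of times at which the reference schedule runs $j$. These sets are disjoint, $T_j\subseteq E_j\cap[r'_j,C_j)$, and $w_j=e^{3\kappa}v_j|T_j|$. Let $R$ be the set of regular jobs with $C_j\le d_j-\delta D_j$.

**Step 4: $\sum_{j\in R}v_j^{\alpha-1}z_j\lesssim Z$.** For $j\in R$, let $y_j$ be the work that $j$ has left at time $C_j$ in Algorithm 2. FOLLOW performs exactly $y_j-z_j$ work on $j$ from time $C_j$ on. For a job $i$ that precedes $j$ in EDF order, let $q_{ij}$ be the work that FOLLOW performs on $i$ at good times in $T_j$.

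We first show that
$$y_j\le e^{3\kappa}v_j\,\big|\{t\in T_j:t\text{ bad}\}\big|+e^{-6(\alpha-1)\kappa}\sum_iq_{ij}.\tag{7}$$
Assume $y_j>0$, since otherwise (7) is trivial. Then $j$ is unfinished and in its FOLLOW stage throughout $T_j$.

Let $t\in T_j$ be good. Then $\hat s(t)\le e^{2\kappa}\ell_j$, while every good $t'\in I_j$ has $\hat s(t')\ge e^{-\kappa}\ell_j$. So only bad times count against the eligibility of $j$ at $t$. Since $j$ is clean, it is eligible.

Hence at time $t$, FOLLOW runs $j$ or a job preceding it. Its speed is at least $e^{(6\alpha-2)\kappa}v_j\ge e^{6(\alpha-1)\kappa}\cdot e^{3\kappa}v_j$. Since $w_j=e^{3\kappa}v_j|T_j|$, the quantity $y_j$ is at most $e^{3\kappa}v_j$ times the measure of the times in $T_j$ that are bad or spent on other jobs. This gives (7).

Next, suppose FOLLOW runs a job $i$ preceding $j$ at a good time $t\in T_j$. If $i$ is irregular, then it is a survivor, and (5) gives $v_j\le e^{2\kappa}\hat s(t)\le e^{5\kappa}a_i$. If $i$ is regular, we claim that
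$$t\ge C_i\qquad\text{and}\qquad v_j\le e^{6\kappa}v_i.\tag{8}$$
Since $t\in I_i$, we have $v_i\le\bar s(t)=v_j$. There are two cases.

- *Case $v_i=v_j$.* The reference schedule runs $j$ at time $t\ge r'_i$, although $i$ precedes $j$. So it has already finished $i$.
- *Case $v_i<v_j$.* We have $[t,d_i)\subseteq I_j$, and $\bar s\ge v_j>v_i$ there. So $E_i\subseteq[r_i,t)$, and hence $C_i\le t$. Since $i$ is regular, the good times in $E_i$ have measure more than $\beta D_i/2$. Since $i$ is eligible at $t$, one of these times $t'$ has $\hat s(t')\ge e^{-3\kappa}\hat s(t)$. Thus $v_j\le e^{2\kappa}\hat s(t)\le e^{5\kappa}\hat s(t')\le e^{6\kappa}v_i$.

This proves (8). Because $C_i\le t<d_i-\delta D_i$, job $i$ belongs to $R$, and the work done on it at time $t$ is part of $y_i-z_i$.

Multiply (7) by $v_j^{\alpha-1}$ and sum over $j\in R$. The sets $T_j$ are disjoint, so no work is counted twice, and we obtain
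$$\sum_{j\in R}v_j^{\alpha-1}y_j\le O(\mathrm{Err})+\sum_{i\in R}v_i^{\alpha-1}(y_i-z_i)+\sum_{i\text{ irregular survivor}}w_ia_i^{\alpha-1}.$$
The terms in $y$ cancel. Step 2 then gives the claim.

**Step 5: conclusion.** By (6) and $\delta\ge2\beta$, every job is $(\delta/\kappa)$-thin, dirty, or in $R$. Partition the jobs accordingly, and schedule the works $z_j$ of each group separately.

- The thin group has optimal cost $O(Z)$ by Step 1.
- The dirty group has optimal cost $O(Z)$ by (4).
- For the group in $R$, keep only $z_j$ units of each job in the optimal schedule. This costs $\sum z_j\ell_j^{\alpha-1}\lesssim Z$ by Step 4.

Adding the three speed functions loses a factor of at most $3^{\alpha-1}$. ∎

### C.5 Proof of Lemma 4.4

Apply Lemma 3.2 to all jobs with $z_j>0$, using an optimal level schedule for $z$. By (F3), $\lambda_j\le\ell_j$. Jobs with unsound anchors contribute $\mathrm{poly}\cdot\mathrm{Err}$, by Lemma C.2(c).

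For a sound anchor, put $X=\lambda_j/(\delta a'_j)\le2/\delta$. Then
$$z_jb_j^{\alpha-1}=\delta\,p_j(a'_j)^\alpha X^\alpha\phi(|\log X|)^{\alpha-1}.$$
Recall that $\phi(u)\le(1+u)^2$.

- If $X\le1$, the expression is $O(\delta\,p_j(a'_j)^\alpha)$.
- If $1<X\le2/\delta$, then $\phi(\log X)^{\alpha-1}\lesssim\delta^{-1/2}$, and the expression is $O(\delta^{1/2-\alpha}p_j\lambda_j^\alpha)$.

By Lemma C.2(b) with $\zeta=1-\delta$, the jobs with sound anchors contribute $O(\delta\,\mathrm{OPT}+\delta^{1/2-\alpha}\mathrm{OPT}(z))$. Lemma 4.3 and the identity $\delta^{1/2}\kappa^{-2\alpha}=\kappa^\alpha$ complete the proof. ∎

### C.6 Proof of Theorem 4.5

The algorithm never uses sizes. FINISH has no caps, so all deadlines are met by Lemma 3.2.

Convexity gives $(x+y)^\alpha\le(1-\kappa)^{1-\alpha}x^\alpha+\kappa^{1-\alpha}y^\alpha$. Let $x$ be the speed of FOLLOW, and $y$ the combined speed of PROBE and FINISH. Lemmas 4.1, 4.2 and 4.4 then bound the cost by
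$$(1+O(\kappa))\,\mathrm{OPT}+\mathrm{poly}\cdot\mathrm{Err}.$$
No constant depends on $f$. Take $\kappa=c\varepsilon$ with $c$ small enough. Finally, $\phi(\log\eta(t))^{\alpha-1}\le f(\eta(t))$, and bad times have $\eta(t)>1+\kappa$. ∎

## D Missing Proofs from Section 5

### D.1 Proof of Lemma 5.1

Order the jobs by release time. Let $\lambda_j$ be the level of $j$ in the optimal schedule for the jobs up to and including $j$, with their estimated sizes. By (F3), $\underline s\ge\lambda_j>0$ on $I_j$.

We claim that for every $v$, the jobs with $\lambda_j\le v$ are feasible at constant speed $v$, with their estimated sizes. If not, add them in order and stop at the first job $j$ that makes the set infeasible. Let $s$ be the optimal speed for this set.

The jobs of level above $v$ under $s$ have windows inside $\{s>v\}$. Their total size exceeds $v|\{s>v\}|$, so they are infeasible at speed $v$ by themselves. Hence $j$ is one of them. By (F3), $\lambda_j>v$, a contradiction.

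If $s^*(t)\ge\Lambda\underline s(t)$, the job that the optimal schedule runs at $t$ has $\ell_j\ge\Lambda\lambda_j$. Consider such jobs with $\ell_j\in[2^k,2^{k+1})$. Their windows lie in $\{s^*\ge2^k\}$. By the claim, their true sizes sum to at most $\mu(2^{k+1}/\Lambda)\,|\{s^*\ge2^k\}|$. The optimal schedule thus spends $O(\mu/\Lambda)\cdot2^{k\alpha}|\{s^*\ge2^k\}|$ on them. Summing over $k\in\mathbb Z$ gives $O(\mu/\Lambda)\,\mathrm{OPT}$. ∎

### D.2 Proof of Theorem 5.2

For $\Lambda\ge2$, the function $f$ defined by
$$f(2^u)=\big(2\max\{\log\Lambda,\ u^2/\log\Lambda\}\big)^{\alpha-1}$$
is admissible, and $f(\eta)\lesssim\sqrt\eta$ for $\eta\ge\Lambda$. Apply Theorem 4.5 with this $f$ and accuracy $\varepsilon/2$ to the prediction
$$\tilde s=\min\{\max\{\hat s,\underline s\},\ \Lambda\underline s\}.$$
Let $M\le\mathrm{poly}(1/\varepsilon)$ be the coefficient of the integral in that theorem. It does not depend on $\Lambda$.

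Where $s^*\le\Lambda\underline s$, the clipping interval contains $s^*$. So the error of $\tilde s$ there is at most $\min\{\eta(t),\Lambda\}$. These times contribute at most
$$M(2\log\Lambda)^{\alpha-1}\int_{\eta(t)>1+c\varepsilon/2}(s^*)^\alpha .$$

Where $2^k\Lambda\underline s<s^*\le2^{k+1}\Lambda\underline s$ for some $k\ge0$, the error of $\tilde s$ is at most $2^{k+1}\Lambda$. By Lemma 5.1, these times contribute at most a constant times
$$M\sum_{k\ge0}\sqrt{2^k\Lambda}\cdot\frac{\mu}{2^k\Lambda}\,\mathrm{OPT}\lesssim\frac{M\mu}{\sqrt\Lambda}\,\mathrm{OPT}.$$
This contribution is at most $\varepsilon\,\mathrm{OPT}/2$ if $\Lambda=(C'M\mu/\varepsilon)^2$ for a large enough constant $C'$. With this choice, $\log\Lambda\lesssim\log(2\mu)\log(2/\varepsilon)$. Renaming the constants proves the theorem. ∎

## E Missing Proofs from Section 6

**Proof of Theorem 6.1.** Use the same random bits on all the instances. The executions then coincide until the job completes. So the completion times $t_n$ on $J_n$ satisfy $t_0\le\dots\le t_N\le1$.

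For $n\ge1$, the algorithm performs $2^{n-1}$ work on $J_n$ between $t_{n-1}$ and $t_n$. By convexity, this costs at least $2^{(n-1)\alpha}(t_n-t_{n-1})^{1-\alpha}$. The optimum is $2^{n\alpha}$. Jensen's inequality gives
$$\Gamma_n\ge2^{-\alpha}\,\mathbb E[t_n-t_{n-1}]^{1-\alpha},\qquad\text{and likewise}\qquad\Gamma_0\ge\mathbb E[t_0]^{1-\alpha}.$$
Solve for the expectations, and use $\sum_{n=1}^N\mathbb E[t_n-t_{n-1}]\le1-\mathbb E[t_0]$. ∎

**Proof of Corollary 6.2.** If the integral is finite, a constant multiple of $f$ is admissible. The upper bounds in both parts follow from Theorem 3.3, and from Theorem 4.5 with $\varepsilon=1/2$.

For the lower bounds, the error on $J_n$ is $2^n$, and extra processors do not help a single job. By Theorem 6.1, a ratio within a constant of $f$ forces $\sum_nf(2^n)^{-1/(\alpha-1)}<\infty$. Since $f$ is monotone, the integral is then finite. For part 2, take $N=\lfloor\log\eta\rfloor$. Some $n\le N$ then has $\Gamma_n\ge2^{-\alpha}N^{\alpha-1}$. ∎
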